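# Tight Bounds on Population Movement for Learning in Contractive Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Online methods for mean-field games (MFGs), such as the natural actor-critic (NAC) algorithm of Mao et al. for cloud resource management, are meant to avoid the oscillations of double-loop fixed-point iteration. In this paper, we determine how much of this oscillation can be removed. We measure it by the total $\ell_1$ distance that the population travels, divided by its initial distance to the equilibrium, in games with contraction gap $\bar d$. The worst-case ratio of the double loop is exactly $2/\bar d-1$, and that of NAC is $\Omega(1/\sqrt{\bar d})$ for all step sizes in its averaging range. Our main result is a lower bound of $(1-o(1))\ln(1/\bar d)$ for every randomized learner that observes the game only at the populations it visits, even with exact observations and unlimited iterations. The hard games satisfy the assumptions of Mao et al. and have two actions and no approximation error. Their numbers of states and features grow with $1/\bar d$. An anchored iteration with exact best responses attains $(2+o(1))\ln(1/\bar d)$, so the bound is tight up to a factor of two.

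## 1 Introduction

In a mean-field model of a serverless platform, the population distribution records how many functions hold each resource configuration. Changing it means starting, stopping, or resizing containers, and the $\ell_1$ distance between two populations is twice the smallest fraction of agents that must change state. A learner that leads the population along a long detour is therefore costly even if it converges.

Mao et al. [1] propose an online NAC algorithm for this setting. They argue, and show in simulations, that its gradual population updates remove the "zigzag" behavior of double-loop methods. Their theorem bounds the error after $T$ iterations and does not quantify this advantage. This leaves open how much smoother the online method is, and whether another learner could take an almost direct route to the equilibrium.

We study these questions through the *movement ratio*: the length of the population's path divided by its initial distance to the equilibrium. An operator who knew the equilibrium and could move straight to it would have ratio one. The relevant parameter is the contraction gap $\bar d$, which the rate in [1] treats as a constant.

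**Contributions.** We prove three results. (1) Every learner that observes the game only at the populations it visits has worst-case ratio at least $(1-o(1))\ln(1/\bar d)$. Polynomially many states in $1/\bar d$ suffice for any leading constant below one. (2) Given exact best responses, anchoring to the initial population attains $(2+o(1))\ln(1/\bar d)$. If the system starts at rest, anchoring only the policy also gives a logarithmic ratio, with a constant that depends on the population's mixing rate. (3) The double loop has worst-case ratio $2/\bar d-1$, and NAC has worst-case ratio $\Omega(1/\sqrt{\bar d})$ for all averaging step sizes. Gradual updates thus gain at most a square root, while an exponential gain is possible.

**Related Work.** Learning in contractive MFGs has been studied with double-loop [2] and online methods [1, 3, 4]. Damping is a standard remedy for oscillations [5], and [6] explains the stability of a single-loop method through a descent property. The lower bounds of [7] concern finite-population approximation and computational hardness. We are not aware of an earlier lower bound on movement that covers all learners.

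Our work is also related to the complexity of fixed points. Anchoring is due to Halpern [8], and its $O(1/t)$ step lengths are known [9]. Our upper bound is a short adaptation of that analysis. Residuals of damped iterations are bounded in [10], and lower bounds for general averaging schemes appear in [11]. For $\ell_1$-contractions, polynomially many queries in the dimension and in the logarithms of the inverse gap and accuracy suffice [12]. These works count queries, whereas our learner has unlimited queries and can examine a small neighborhood almost for free.

Path length has been analyzed for gradient descent [13], and movement is the objective in nested convex body chasing [14], where the requests are chosen by an adversary. Here all observations must come from one contraction. Our construction uses the Crandall–Tartar principle for order-preserving maps [15], and the familiar device of hiding random directions that must be found in order [16].

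## 2 Preliminaries

We use the setting of [1]. A game has finite state and action spaces $\mathcal S$ and $\mathcal A$, rewards $r(s,a,\mu)\in[0,1]$, and transitions $P(\cdot|s,a,\mu)$, where $\mu\in\Delta(\mathcal S)$ is the population. The discount factor is $\gamma\in(0,1)$ and the entropy regularization level is $\lambda>0$. We write $d^\pi_\mu$ for the discounted state visitation distribution of policy $\pi$ at a fixed $\mu$, started from a distribution $\rho$.

**Mean-field Equilibrium.** Let $\Gamma_1(\mu)$ be the optimal regularized policy at $\mu$, and let

$$\Gamma_2(\pi,\mu)=\sum_{s,a}\mu(s)\pi(a|s)P(\cdot|s,a,\mu),\qquad \Lambda(\mu)=\Gamma_2(\Gamma_1(\mu),\mu).$$

An equilibrium is a pair with $\mu^\star=\Lambda(\mu^\star)$ and $\pi^\star=\Gamma_1(\mu^\star)$. Put $d^\star=d^{\pi^\star}_{\mu^\star}$ and $D(\pi,\pi')=\mathbb E_{s\sim d^\star}\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. The analysis in [1] makes three assumptions.

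**Assumption 1.** *The map $\mu\mapsto d_\mu^{\Gamma_1(\mu)}$ is $d_0$-Lipschitz in $\ell_1$.*

**Assumption 2.** *Along the iterates, with $d_t^\star=d_{\mu_t}^{\Gamma_1(\mu_t)}$, the norms $\|d_t^\star/d^\star\|_\infty$, $\|d^\star/d_t^\star\|_{L^2(d_t^\star)}$ and $\|d_t^\star/d^{\pi_t}_{\mu_t}\|_{L^2(d^{\pi_t}_{\mu_t})}$ are at most $C_1$, $C_2$ and $C_3$.*

**Assumption 3.** *With the metric $D$ on policies and $\ell_1$ on populations, $\Gamma_1$ is $d_1$-Lipschitz, and $\Gamma_2$ is $d_2$-Lipschitz in $\pi$ and $d_3$-Lipschitz in $\mu$. The gap $\bar d=1-d_1d_2-d_3$ is positive.*

Under Assumption 3, $\Lambda$ is $(1-\bar d)$-Lipschitz. Our upper bounds use only this assumption, and our hard games satisfy all three.

**Existing Updates.** The *double loop* is $\mu_{t+1}=\Lambda(\mu_t)$. *NAC* uses log-linear policies $\pi_\theta(a|s)\propto\exp(\theta^\top\phi_{s,a})$, starts from $\theta_0=0$, and iterates

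$$\mu_{t+1}=(1-\beta_t)\mu_t+\beta_t\Gamma_2(\pi_{\theta_t},\mu_t),\qquad \theta_{t+1}=(1-\lambda\eta_t)\theta_t+\eta_tw_t. \tag{1}$$

Here $w_t$ is the on-policy least-squares coefficient of the centered soft Q-function on $\nabla\log\pi_{\theta_t}$. The loss of this regression is the *approximation error*. We take $w_t$ exact, with a clipping radius large enough to be inactive. Step sizes are *averaging* if $\beta_t,\lambda\eta_t\in[0,1]$.

**Learners and Movement.** A *learner* starts at a given $\mu_0$. At time $t$ it observes the entire functions $r(\cdot,\cdot,\mu_t)$ and $P(\cdot|\cdot,\cdot,\mu_t)$ exactly, and then chooses any $\mu_{t+1}\in\Delta(\mathcal S)$. It may use randomness and unlimited computation. This model includes both updates above. We write

$$L_T=\sum_{t<T}\|\mu_{t+1}-\mu_t\|_1,\qquad \Delta_0=\|\mu_0-\mu^\star\|_1 .$$

The movement ratio of a run that converges to $\mu^\star$ is $L_\infty/\Delta_0$.

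## 3 Anchored Learning for MFGs

Update (1) averages with the current iterate, which slows the population down but lets it spiral. Algorithm 1 instead averages with an *anchor*: a $q$-Lipschitz map $A$ of $\Delta(\mathcal S)$ to itself with $A(\mu_0)=\mu_0$ and $q\le1-\bar d$.

---

**Algorithm 1:** Anchored Best Response

1. **Input:** initial population $\mu_0$, anchor $A$, and a parameter $K>1$.
2. **for** $t=0,1,\dots$ **do**
3. &emsp;Compute $\Gamma_1(\mu_t)$, and set $\alpha_t=K/(K+(1-q)t)$.
4. &emsp;$\mu_{t+1}\leftarrow\alpha_tA(\mu_t)+(1-\alpha_t)\Lambda(\mu_t)$.

---

The *population anchor* $A\equiv\mu_0$ has $q=0$ and uses the same simulator as (1). The *policy anchor* $A=\Gamma_2(\pi_0,\cdot)$ has $q=d_3$. It is available when the system starts at rest, meaning $\Gamma_2(\pi_0,\mu_0)=\mu_0$. Since $\Gamma_2$ is affine in the policy, the agents then just play $\alpha_t\pi_0+(1-\alpha_t)\Gamma_1(\mu_t)$, and the population follows its own dynamics.

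## 4 Movement Analysis

We begin with the guarantee for Algorithm 1. The proofs for this section are in Appendix B.

**Theorem 1.** *Under Assumption 3, Algorithm 1 satisfies*

$$L_\infty\le\frac{K+1}{K-1}\cdot\frac{B}{1-q}\ln\frac e{\bar d},\qquad\text{where }\ B=\sup_t\|A(\mu_t)-\Lambda(\mu_t)\|_1\le\frac{2(1+q)}{1-q}\Delta_0 .$$

*Moreover, $\|\mu_T-\mu^\star\|_1\le 4K(1+q)\Delta_0/((1-q)^2\bar dT)$ for all $T\ge1$.*

With the population anchor and large $K$, the ratio is at most $(2+o(1))\ln(1/\bar d)$. Our main result shows that the logarithm is needed even to halve the distance to the equilibrium.

**Theorem 2.** *Fix $\gamma\in(0,1)$, $\lambda\in(0,1/2]$ and an integer $k\ge5$. For all sufficiently small $\bar d$, there is a distribution over two-action games with $\bar d^{-O_k(1)}$ states and features such that:*

*(a) Every game starts at rest under the uniform policy, has $\Delta_0=1/4$, and has zero approximation error. It satisfies Assumptions 1–3 with gap $\bar d$ and*

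$$d_0=2,\qquad d_1=1-2\bar d,\qquad d_2=d_3=\tfrac12,\qquad C_1=C_2=C_3=\tfrac2{1-\gamma}.$$

*(b) For every learner, with probability at least $1-\bar d$, every time $T$ with $\|\mu_T-\mu^\star\|_1\le\Delta_0/2$ has*

$$L_T\ge\Big(1-\frac4k\Big)\Delta_0\ln\frac1{\bar d}.$$

The transitions are the same in all these games, and the population mixes in constant time under any fixed policy. The difficulty comes entirely from the feedback through best responses. The bound also applies, up to an additive $8\Delta_0$, to a learner that only reports an estimate of $\mu^\star$, since it could visit its estimate at cost at most $2$.

The leading constant is sharp for these games. By Lemma 1(c) below, both anchors have $B/(1-q)\le\Delta_0$ in them, so Theorem 1 gives the ratio $\frac{K+1}{K-1}\ln(e/\bar d)$.

The forced movement is also visible in the rewards.

**Corollary 1.** *Take $k=5$ and $\lambda\le1/30$ in Theorem 2. For every learner, the following holds with probability at least $1-\bar d$. If it halves the distance to $\mu^\star$ with movement at most $\bar d^{-2}\Delta_0$, then it first alternates $\Omega(\log(1/\bar d))$ times between populations at which all rewards are at most $0.4$ and populations at which all rewards are at least $0.6$.*

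Finally, the existing updates are exponentially far from the optimum.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and $\lambda\in(0,1/2]$, and let $\bar d$ be sufficiently small.*

*(a) Under Assumption 3, the double loop has $L_\infty\le(2/\bar d-1)\Delta_0$. Equality holds in a game with one feature.*

*(b) There is a game with $\Theta(\bar d^{-1/2})$ features and $\Delta_0=\Theta(\bar d^{1/4})$ in which NAC, with any averaging step sizes, has $L_T=\Omega(\Delta_0/\sqrt{\bar d})$ whenever $\|\mu_T-\mu^\star\|_1\le\Delta_0/2$.*

*(c) Under Assumption 3, the damped iteration $\mu_{t+1}=(\mu_t+\Lambda(\mu_t))/2$ has $L_\infty=O(\Delta_0/\sqrt{\bar d})$.*

*The games in (a) and (b) start at rest, have zero approximation error, and satisfy Assumptions 1–3 with the constants of Theorem 2.*

In the game of part (b), an NAC step with $\lambda\eta_t=1$ and $\beta_t=0$ computes an exact best response. That lower bound therefore covers every damping schedule for best responses, and part (c) shows that its exponent is tight.

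## 5 Hard Instances

The lemmas of this section are proved in Appendix A. For $v,v'\in\mathbb R^n$, write $\|v\|=\frac1n\sum_i|v_i|$ and $\langle v,v'\rangle=\frac1n\sum_iv_iv_i'$. Let $\mathrm{cl}_c$ denote clipping to $[-c,c]$, with $\mathrm{cl}=\mathrm{cl}_1$. Scalar functions and products act coordinatewise. Throughout, $\delta=2\bar d$.

### 5.1 From Contractions to Games

Take a map $F:\mathbb R^n\to[-\frac12,\frac12]^n$ that is $(1-\delta)$-Lipschitz in $\|\cdot\|$, a sign $\sigma\in\{\pm1\}$, and a function $f:\Delta(\mathcal S)\to[-\frac15,\frac15]$. The game $\mathcal G(F,\sigma,f)$ has actions $\pm1$, *decision states* $i\in\{1,\dots,n\}$, and *record states* $(i,b)$ with $b=\pm1$.

**Transitions.** From any state, with probability $1/2$ the agent moves to a uniformly random decision state. Otherwise, $(i,b)$ moves to $(i,\sigma b)$, and $i$ under action $a$ moves to $(i,b)$ with conditional probability $(1+ab\chi_i(\mu))/2$. The factor $\chi_i(\mu)=\min\{1,1/(2n\mu(i))\}$ weakens actions at crowded states.

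**Rewards and Features.** Let $p_i(\mu)=2n(\mu(i,1)-\mu(i,-1))$. Record states have reward $\frac12+f(\mu)$ and zero features. Decision states have

$$r(i,a,\mu)=\tfrac12+f(\mu)+\lambda a\operatorname{artanh}F_i(p(\mu)),\qquad \phi_{i,a}=ae_i .$$

For $\lambda\le1/2$, all rewards lie in $[0,1]$.

**Populations.** For $p\in[-1,1]^n$, let $\mu[p]$ put mass $1/(2n)$ on $i$ and $(1+bp_i)/(4n)$ on $(i,b)$. We set $\mu_0=\rho=\mu[0]$. For a policy $\pi$, let $u_i$ be its mean action at $i$.

**Lemma 1.** *(Embedding).*

*(a) The game satisfies Assumptions 1–3 with the constants of Theorem 2.*

*(b) The best response to $\mu$ has $u=F(p(\mu))$. For every log-linear policy, the regression in (1) has the unique solution $w=\lambda\operatorname{artanh}F(p(\mu))$, with zero loss.*

*(c) We have $\Gamma_2(\pi,\mu[p])=\mu[(\sigma p+u)/2]$. Also $\|p(\mu)-p(\mu')\|\le2\|\mu-\mu'\|_1$, with equality for populations of the form $\mu[\cdot]$.*

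### 5.2 A Hierarchy of Overflows

Let $\kappa=1-2/k$ and $\epsilon=k^{-2}$. Let $J$ be the largest integer with $\epsilon\kappa^J\ge2\delta$, and put $\nu=\delta/J$. For small $\bar d$ we have $J>k$ and $\nu\le\delta\le\epsilon$.

Consider words $(h_1,\dots,h_{J+1})\in\{\pm1\}^{J+1}$ in which $h_1$ is uniform and each later letter independently flips its predecessor with probability $1/k$. Set $N=\lceil\bar d^{-3}\rceil$ and $n=2k^JN$. Assign words to the $n$ decision states uniformly at random, subject to having exactly these frequencies. Every word then occurs at least $N$ times. This assignment is the only randomness in the game.

We identify functions of the word with vectors in $\mathbb R^n$, and write $\mathbb E$ for the average over decision states. Define

$$\xi_j=h_jh_{j+1},\qquad b_j=h_jh_{J+1}=\xi_j\cdots\xi_J .$$

Under $\mathbb E$, the $\xi_j$ are independent with mean $\kappa$, and $h_{J+1}$ is uniform and independent of them.

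The equilibrium will be $p=h_{J+1}/2$, but initially the learner sees only a push toward $h_1$. When coordinates saturate, their excess is passed to others. Part of the excess cancels, and the rest is a push toward $h_2$ that is weaker by the factor $\kappa$. This repeats at every level. Each level costs movement about $1-\kappa$, and the contraction gap allows about $\ln(1/\bar d)/(1-\kappa)$ levels.

To define the overflow, let $y$ be a real function of $\xi$. Put $y_j=\mathbb E[y\mid\xi_j,\dots,\xi_J]$ and $y_{J+1}=\mathbb Ey$. Starting from $\tau_{J+1}=0$, define for $j=J,\dots,1$

$$\tau_j=\inf\big\{t\in\mathbb R:\ \mathbb E_{\xi_j}[\mathrm{cl}(y_j+t)-y_j]\ge\tau_{j+1}\big\}\in[-\infty,\infty]. \tag{2}$$

This is a function of $\xi_{j+1},\dots,\xi_J$. Let $W(y)=\mathrm{cl}(y+\tau_1)$.

**Lemma 2.** *(Overflow). The map $W$ is $1$-Lipschitz, and $\mathbb EW(y)=\mathrm{cl}(\mathbb Ey)$. If $j\le J$ and $y=b_j\,g(\xi_1,\dots,\xi_{j-1})$ with $|\mathbb Eg|\le1$, then $W(y)$ is also $b_j$ times a function of $\xi_1,\dots,\xi_{j-1}$.*

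### 5.3 Hiding the Later Levels

Let $P_j$ average a vector over the decision states that share their first $j$ letters. Call $x$ *$j$-generic* if $|P_{J+1}x-P_jx|\le\nu$ everywhere. A vector in $[-1,1]^n$ chosen with knowledge of only $h_1,\dots,h_j$ is very likely $j$-generic. Since observations are exact, we must also erase the remaining small fluctuations.

**Lemma 3.** *(Flattening). There is a $1$-Lipschitz map $S$ on functions of the word such that $|Sv-v|\le\delta$ everywhere. If $v$ is $j$-generic for some $j\le J$, then $Sv=SP_jv$, and this is a function of the first $j$ letters.*

The hard game is $\mathcal G(F,1,f)$, where, with $x=\mathrm{cl}(2p)$,

$$F(p)=\tfrac12\,h_{J+1}\,W\Big((1-\delta)\,\mathbb E\big[h_{J+1}\,SP_{J+1}x\mid\xi\big]+\epsilon b_1\Big), \tag{3}$$

and, with $p=p(\mu)$,

$$f(\mu)=\sum_{j=1}^J(-1)^j\big(|\langle x,h_j\rangle|-1+1/k\big)_+ . \tag{4}$$

The term $f$ is needed only for Corollary 1. The distance from $x$ to $\{\pm h_j\}$ is $1-|\langle x,h_j\rangle|$, and these sets are at least $2/k$ apart. Hence at most one term of (4) is nonzero, and $|f|\le1/k$.

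**Lemma 4.** *(Hidden levels). The map $F$ is $(1-\delta)$-Lipschitz and fixes $h_{J+1}/2$. Suppose that $x\in[-1,1]^n$ is $j$-generic, with $j\le J$. Then*

$$|\langle x,h_l\rangle|\le\kappa^{l-j}+\nu\qquad\text{for all }l>j. \tag{5}$$

*If also $|\langle x,h_j\rangle|\le1-2\epsilon$, then $(F,f)=\Phi_j(x;h_1,\dots,h_j)$, where the function $\Phi_j$ does not depend on the assignment.*

## 6 Concluding Remarks

For contractive MFGs, the best possible movement ratio is $\Theta(\log(1/\bar d))$, whereas both the double loop and NAC can need a power of $1/\bar d$. Our lower bounds concern populations and rewards, and we do not claim that exploitability must oscillate. Natural next steps are to close the factor of two, to attain the logarithmic ratio with one policy gradient step per update, and to find the optimal ratio when the number of features is fixed.

## A Technical Lemmas

**Lemma 5.** *(After [15]). If $M$ is order-preserving and $\mathbb EM(v)$ is a $1$-Lipschitz function of $\mathbb Ev$, then $M$ is $1$-Lipschitz in $\|\cdot\|$.*

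*Proof.* Both $M(v)$ and $M(v')$ lie between $M(v\wedge v')$ and $M(v\vee v')$. Therefore

$$\|M(v)-M(v')\|\le\mathbb EM(v\vee v')-\mathbb EM(v\wedge v')\le\|v-v'\|.\qquad\square$$

### A.1 Proof for Lemma 1

*Proof.* From the transitions, $\Gamma_2(\pi,\mu)$ puts mass $1/(2n)$ on each decision state and mass

$$\tfrac12\mu(i,\sigma b)+\tfrac14\Big(\mu(i)+bu_i\min\{\mu(i),\tfrac1{2n}\}\Big) \tag{6}$$

on $(i,b)$. This gives the first claim of (c). The second follows from the definition of $p(\mu)$.

At record states the two actions are equivalent, so optimal and log-linear policies are uniform there. Under any such policy, all record states have the same value. Thus the soft Q-function at $i$ equals $aw_i$ plus a term independent of $a$, where $w_i=\lambda\operatorname{artanh}F_i$. The optimal policy is proportional to $e^{aw_i/\lambda}$ and has mean $F_i$. For a log-linear policy, the centered Q-function is $(a-u_i)w_i$ and $\nabla\log\pi(a|i)=(a-u_i)e_i$. This proves (b).

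For (a), fix $\pi$ and $\mu$. By induction, an agent started from $\rho$ is at time $t$ in state $i$ with probability $1/(2n)$, and in $(i,b)$ with probability $(1+bc_t\chi_iu_i)/(4n)$. Here $c_0=0$ and $c_{t+1}=(1+\sigma c_t)/2\in[0,1]$. Hence $(1-\gamma)\rho\le d^\pi_\mu\le2\rho$, which gives Assumption 2.

Since $\chi_i$ is $2n$-Lipschitz in $\mu(i)$, the visitation distributions of the best responses to $\mu$ and $\mu'$ differ in $\ell_1$ by at most

$$\tfrac12\|\chi F-\chi'F'\|\le\tfrac12\|F-F'\|+\tfrac14\|\chi-\chi'\|\le\tfrac32\|\mu-\mu'\|_1 .$$

This gives Assumption 1.

As $d^\star(i)=1/(2n)$, we have $D(\pi,\pi')\ge\frac12\|u-u'\|$, with equality for best responses. Parts (b) and (c) then give $d_1=1-\delta$. By (6), changing the policy changes $\Gamma_2$ by at most $\frac14\|u-u'\|$, so $d_2=1/2$. Finally, the contribution of each state $s$ to (6) is coordinatewise nondecreasing in $\mu(s)$ and has total mass $\mu(s)/2$. Therefore $d_3=1/2$, and $1-d_1d_2-d_3=\delta/2=\bar d$. $\square$

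### A.2 Proof for Lemma 2

*Proof.* Let $w_j=\mathrm{cl}(y_j+\tau_j)$. The function $t\mapsto\mathbb E_{\xi_j}\mathrm{cl}(y_j+t)$ is continuous and nondecreasing, with range $[-1,1]$. By (2), $\tau_j$ is the first point where it reaches $y_{j+1}+\tau_{j+1}$. It equals $-\infty$ if this target is at most $-1$, and $+\infty$ if the target exceeds $1$. In every case,

$$\mathbb E_{\xi_j}w_j=w_{j+1}. \tag{7}$$

Hence $\mathbb EW(y)=w_{J+1}=\mathrm{cl}(\mathbb Ey)$.

The expression $\mathrm{cl}(y_j+t)-y_j$ is nonincreasing in $y$. If $\tau_{j+1}$ is nondecreasing in $y$, the set in (2) therefore shrinks as $y$ increases, so $\tau_j$ is nondecreasing too. By induction $W$ is order-preserving, and Lemma 5 shows that it is $1$-Lipschitz.

For the last claim, fix $l$ and $\xi_{l+1},\dots,\xi_J$. The functions $\mathrm{cl}(y_l+t)$ of $\xi_l$, for $t\in[-\infty,\infty]$, are totally ordered, so exactly one of them has mean $w_{l+1}$. By (7), $w_l$ is thus determined by $(y_l,w_{l+1})$, and it changes sign when both do.

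Now let $y=b_jg$ with $|\mathbb Eg|\le1$. Then $y_j=b_j\mathbb Eg$, so $|y_l|\le1$ for all $l\ge j$. Downward induction from $J+1$, with $t=0$, gives $w_l=y_l$ for $l\ge j$. For $l<j$, the function $y_l$ is $b_j$ times a function of $\xi_l,\dots,\xi_{j-1}$. Continuing the induction and using the sign symmetry, the same is true of $w_l$. The case $l=1$ is the claim. $\square$

### A.3 Proof for Lemma 3

*Proof.* For each prefix $H$ of length $l\le J$, let $\tau_H$ be the smallest root of $t\mapsto\mathbb E[\mathrm{cl}_\nu(t-v)\mid H]$. It exists by continuity and is nondecreasing in $v$. On words with prefix $H$, define

$$S_lv=v+\mathrm{cl}_\nu(\tau_H-v)=\operatorname{median}(v-\nu,\tau_H,v+\nu).$$

Within each prefix, $S_l$ preserves order, preserves the mean, and fixes constants. It moves every value by at most $\nu$, and it is $1$-Lipschitz by Lemma 5. Hence $S=S_1\circ\cdots\circ S_J$ is $1$-Lipschitz and moves every value by at most $J\nu=\delta$.

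Suppose $|v-P_jv|\le\nu$. For $l>j$, the map $S_l$ preserves $P_jv$ and keeps values within their range on each prefix, so this inequality persists. When $S_j$ is applied, the conditional mean is a root for each prefix. All roots give the same function $\mathrm{cl}_\nu(t-v)$, because these functions are ordered and have equal means. The output of $S_j$ is therefore $P_jv$.

It follows that $Sv=S_1\cdots S_{j-1}P_jv=SP_jv$. The maps $S_1,\dots,S_{j-1}$ send functions of the first $j$ letters to such functions. $\square$

### A.4 Proof for Lemma 4

*Proof.* Clipping, conditional averaging, multiplication by signs, $S$ and $W$ are all $1$-Lipschitz. The factors $2$ and $1/2$ in (3) cancel, leaving the constant $1-\delta$.

At $p=h_{J+1}/2$, the argument $y$ of $W$ has $\mathbb Ey\ge(1-\delta)^2+\epsilon\kappa^J\ge1$. Then $\mathbb EW(y)=1$, so $W(y)\equiv1$ and $F(p)=p$.

Inequality (5) follows from genericity and $P_jh_l=\kappa^{l-j}h_j$. It makes the terms of (4) beyond $j$ vanish, since $\kappa+\nu\le1-1/k$.

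By Lemma 3, $v=SP_{J+1}x=SP_jx$ is a function of the first $j$ letters, and it is determined by $x$ and $h_1,\dots,h_j$. Furthermore,

$$\mathbb E[h_{J+1}v\mid\xi]=\tfrac12\big(v(b_1,\dots,b_j)-v(-b_1,\dots,-b_j)\big).$$

Since $b_l=b_j\xi_l\cdots\xi_{j-1}$ for $l\le j$, the argument of $W$ has the form $b_jg(\xi_1,\dots,\xi_{j-1})$, with

$$|\mathbb Eg|=\big|(1-\delta)\langle v,h_j\rangle+\epsilon\kappa^{j-1}\big|\le(1-2\epsilon)+\delta+\epsilon\le1 .$$

By Lemma 2, $W(y)=b_jg'(\xi_1,\dots,\xi_{j-1})$ with $g'$ determined by $g$. As $h_{J+1}b_j=h_j$, we obtain $F(p)=\frac12h_j\,g'(h_1h_2,\dots,h_{j-1}h_j)$, which has the required form. $\square$

## B Proofs for Section 4

### B.1 Proof for Theorem 1

*Proof.* Let $\Delta=\frac{1+q}{1-q}\Delta_0$. Since $A(\mu_0)=\mu_0$, we have $\|A(\mu^\star)-\mu^\star\|_1\le(1+q)\Delta_0=(1-q)\Delta$. Both $A$ and $\Lambda$ therefore preserve the ball of radius $\Delta$ around $\mu^\star$. All iterates lie in this ball, and $B\le2\Delta$.

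Put $s_t=\|\mu_{t+1}-\mu_t\|_1$ and $g_t=\max\{\bar d,(1-q)\alpha_t\}$. We have $s_0=0$. The map $\alpha_tA+(1-\alpha_t)\Lambda$ is $(1-g_t)$-Lipschitz, so $s_t\le(1-g_t)s_{t-1}+(\alpha_{t-1}-\alpha_t)B$. Equivalently,

$$s_{t-1}\le\frac{s_{t-1}-s_t}{g_t}+B\,\frac{\alpha_{t-1}-\alpha_t}{g_t}.$$

The increments of $1/g_t$ are at most $1/K$, and $g_{t-1}\le(1+1/K)g_t$. Summing over $t=1,\dots,T$, by parts in the first term, gives

$$L_T\le\frac{L_T}K+\Big(1+\frac1K\Big)B\int_0^1\frac{d\alpha}{\max\{\bar d,(1-q)\alpha\}}.$$

The integral equals $\frac1{1-q}\big(1+\ln\frac{1-q}{\bar d}\big)$, which proves the movement bound.

The errors $e_t=\|\mu_t-\mu^\star\|_1$ satisfy $e_{t+1}\le(1-\bar d)e_t+\alpha_t\Delta$. Unrolling from $\lfloor T/2\rfloor$,

$$e_T\le\Delta\exp(-\bar dT/2)+\frac{\alpha_{\lfloor T/2\rfloor}\Delta}{\bar d}\le\frac{4K\Delta}{(1-q)\bar dT}.\qquad\square$$

### B.2 Proofs for Theorem 2 and Corollary 1

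*Proof.* Lemmas 1 and 4 give part (a), with $\mu^\star=\mu[h_{J+1}/2]$. For part (b), condition on the learner's randomness. Write $x_t=\mathrm{cl}(2p(\mu_t))$, so $x_0=0$. By Lemma 1(c),

$$\frac{L_T}{\Delta_0}\ge\sum_{t<T}\|x_{t+1}-x_t\|,\qquad \frac{\|\mu_t-\mu^\star\|_1}{\Delta_0}\ge1-\langle x_t,h_{J+1}\rangle. \tag{8}$$

**A simulated run.** Let $m=J-k$ and $t_0=0$. For $j=1,\dots,m$, stage $j$ begins when $\mu_{t_{j-1}}$ has been chosen but its rewards have not yet been reported. We report rewards computed from $\Phi_j(x_t;h_1,\dots,h_j)$, extended by zero where Lemma 4 does not specify it. The stage ends at the first time $t_j\ge t_{j-1}$ with

$$|\langle x_{t_j},h_j\rangle|>1-2\epsilon .$$

A stage may last forever. We stop the simulation at $t_m$, or just before the movement would exceed $\bar d^{-2}\Delta_0$. By induction, all points of stage $j$, including $x_{t_j}$, are determined by $h_1,\dots,h_j$.

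**All points of stage $j$ are $j$-generic.** Condition on $h_1,\dots,h_j$ and put $\zeta=\nu/(8k^J)$. The points of the stage form a path of length at most $\bar d^{-2}$. They are therefore covered by at most $1+\bar d^{-2}/\zeta$ balls of radius $\zeta$ centered at points of the path.

The states carrying a given word form a uniformly random subset, of size at least $N$, of the states carrying its length-$j$ prefix. By Hoeffding's inequality for sampling without replacement [17], the mean of such a sample from numbers in $[-1,1]$ deviates by more than $s$ with probability at most $2e^{-Ns^2/2}$. Apply this with $s=\nu/2$ to every word and every center. Summed over the stages, the failure probability is at most

$$J\,2^{J+2}\,(1+\bar d^{-2}/\zeta)\,e^{-N\nu^2/8}\le\bar d$$

for small $\bar d$, because $J=O_k(\log(1/\bar d))$ and $N\nu^2\ge4/(\bar dJ^2)$.

Every word has frequency at least $1/(2k^J)$. Moving a distance $\zeta$ from a center thus changes each value of $P_{J+1}x$ and $P_jx$ by at most $\nu/4$. Outside the failure event, all points of stage $j$ are therefore $j$-generic. By Lemma 4, the simulated and real runs then coincide until the simulation stops.

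**Counting the movement.** Work outside the failure event, and suppose $\|\mu_T-\mu^\star\|_1\le\Delta_0/2$. If $L_T>\bar d^{-2}\Delta_0$, the bound holds, so assume otherwise. By (5), every point of a stage $j\le m$ has

$$\langle x_t,h_{J+1}\rangle\le\kappa^{k}+\nu\le e^{-2}+\nu<\tfrac12 .$$

By (8), all $m$ stages must therefore end before time $T$. Also $|\langle x_{t_{j-1}},h_j\rangle|\le\kappa+\nu$, by (5) for $j\ge2$ and by $x_0=0$ for $j=1$. Hence

$$\|x_{t_j}-x_{t_{j-1}}\|\ge1-2\epsilon-\kappa-\nu\ge\frac2k-\frac3{k^2}.$$

Since $\ln(1/\kappa)\le2/(k-2)$, we have $m\ge\frac{k-2}2\ln(1/\bar d)-O_k(1)$. For small $\bar d$, (8) gives

$$\frac{L_T}{\Delta_0}\ge\Big(1-\frac2k\Big)\Big(1-\frac3{2k}\Big)\ln\frac1{\bar d}-O_k(1)\ge\Big(1-\frac4k\Big)\ln\frac1{\bar d}.$$

This proves Theorem 2.

For $k=5$, equation (4) gives $(-1)^jf(\mu_{t_j})\ge1/k-2\epsilon=0.12$ for every $j\le m$. If $\lambda\le1/30$, every reward is within $\lambda\operatorname{artanh}(1/2)<0.02$ of $\frac12+f$. This proves Corollary 1. $\square$

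### B.3 Proof for Theorem 3

*Proof.* (a) The errors of the double loop are at most $(1-\bar d)^t\Delta_0$. Its $t$-th step thus has length at most $(2-\bar d)(1-\bar d)^t\Delta_0$, and summing gives the bound.

For equality, take $\mathcal G(F,-1,0)$ with $n=1$ and $F(p)=\mathrm{cl}_{1/2}(\frac12-(1-\delta)p)$. By Lemma 1, $p_{t+1}=\frac14-(1-\bar d)p_t$, and all iterates lie in $[0,\frac14]$. The error is multiplied by $-(1-\bar d)$ at each step, so every step bound is attained.

(b) Let $n=\lfloor\delta^{-1/2}\rfloor\ge16$, $r=n^{-1/2}$ and $z_j=r\cos(2\pi j/n)$, with indices modulo $n$. Take $\mathcal G(F,1,0)$ with

$$F_j(p)=\mathrm{cl}_{1/2}\big(z_j+(1-\delta)(p_{j-1}-z_{j-1})\big).$$

Its equilibrium is $\mu[z]$, and $r/2\le\|z\|\le r/\sqrt2$. Put $c_t=\beta_t/2$ and $a_t=\lambda\eta_t$. By Lemma 1, NAC starts at $p_0=u_0=0$ and follows

$$p_{t+1}=p_t+c_t(u_t-p_t),\qquad \operatorname{artanh}u_{t+1}=(1-a_t)\operatorname{artanh}u_t+a_t\operatorname{artanh}F(p_t).$$

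Each coordinate of $u_{t+1}$ lies between those of $u_t$ and $F(p_t)$. By induction, $p_t$, $u_t$ and $F(p_t)$ stay within $r$ of $z$ in every coordinate, and the clipping is inactive.

Let $M=\sum_{t<T}\|p_{t+1}-p_t\|=2L_T$ and $y_t=F(p_t)-u_t$. The same betweenness gives

$$\|y_{t+1}\|\le\|y_t\|-\|u_{t+1}-u_t\|+\|p_{t+1}-p_t\|,$$

so $\sum_{t<T}\|u_{t+1}-u_t\|\le2r+M$. On the relevant range $\tanh'\in[1-4r^2,1]$. By the mean value theorem, $u_{t+1}-u_t=a_ty_t+\psi_t$ with $\|\psi_t\|\le6r^2\|u_{t+1}-u_t\|$. Thus

$$\sum_{t<T}\|\psi_t\|\le6(2r+M)/n. \tag{9}$$

Write $\hat v=\frac1n\sum_jv_je^{2\pi\mathrm ij/n}$, so that $|\hat v|\le\|v\|$. Set

$$X_t=\hat p_t-\hat z,\qquad Y_t=\hat u_t-\hat p_t,\qquad \omega=(1-\delta)e^{2\pi\mathrm i/n}-1 .$$

Then $|\omega|=\Theta(1/n)$, $|\operatorname{Re}\omega|=O(1/n^2)$, and

$$X_{t+1}=X_t+c_tY_t,\qquad Y_{t+1}=(1-c_t-a_t)Y_t+a_t\omega X_t+\hat\psi_t .$$

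Define $\tau_0=0$ and $\tau_{t+1}=(1-c_t)\tau_t+a_t(1-\tau_t)\in[0,1]$. The quantity $Z_t=Y_t-\tau_t\omega X_t$ satisfies $Z_0=0$ and

$$Z_{t+1}=(1-c_t-a_t)Z_t+\hat\psi_t-\tau_{t+1}\omega(X_{t+1}-X_t).$$

Since $c_t\le1/2$, we have $|1-c_t-a_t|\le1-c_t$. Telescoping and using (9),

$$\sum_{t<T}c_t|Z_t|\le6(2r+M)/n+|\omega|M=O\big((r+M)/n\big). \tag{10}$$

From $X_{t+1}=(1+c_t\tau_t\omega)X_t+c_tZ_t$ we obtain both

$$|X_t|-|X_{t+1}|\le c_t\tau_t|\operatorname{Re}\omega||X_t|+c_t|Z_t|\quad\text{and}\quad c_t\tau_t|\omega||X_t|\le|X_{t+1}-X_t|+c_t|Z_t| .$$

Combining these with (10) gives $|X_0|-|X_T|=O((r+M)/n)$. Now $|X_0|=r/2$, while halving the distance forces $|X_T|\le\|z\|/2\le0.36\,r$. For large $n$, it follows that $M=\Omega(nr)$, and $L_T/\Delta_0=M/\|z\|=\Omega(\bar d^{-1/2})$.

(c) We use Theorem 1 of [10]. For a $1$-Lipschitz self-map $\Lambda$ of a convex set $C$ in a normed space, it states that the iteration with weight $1/2$ satisfies $\|\mu_t-\Lambda(\mu_t)\|\le2\operatorname{diam}(C)/\sqrt{\pi t}$ for $t\ge1$.

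Take $C$ to be the set of populations within $\Delta_0$ of $\mu^\star$. The first $\lceil2/\bar d\rceil$ steps then have total length $O(\Delta_0/\sqrt{\bar d})$. Each step multiplies the error by at most $1-\bar d/2$, so these steps reduce it by a factor of at least $e$. Repeating the argument on successive blocks and summing the geometric series completes the proof. $\square$
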